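# Limits on In-Between Uncertainty for Factorised Gaussian and MC Dropout Posteriors in ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorised Gaussian and MC dropout posteriors restrict the uncertainty that a single hidden layer ReLU network can express between datapoints. With two hidden layers, their variance functions become universal approximators. We prove that a quantitative restriction nevertheless holds at every depth.

If dropout with probability $p$ is applied to every hidden layer, the largest output over all masks is convex in the input and the smallest is concave, whatever the weights. The variance in the convex hull of the data is at most $I_Lp^{-N-2}$ times the largest variance at the data. Here $I_L$ is the last hidden width, and $N$ counts the other hidden units, less one per layer.

For factorised Gaussians, the corresponding factor is at most $e^{S^2}$ at any depth and width, where $S^2$ sums the squared signal-to-noise ratios of the weights beyond the input layer. At fixed depth it is at most $e^{S^2/2}$ times a polynomial in $S$.

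With two or more hidden layers, explicit networks attain the fixed-depth Gaussian bound up to a polynomial in $S$. When inputs are not dropped and $I_L\ge3$, they attain the dropout bound up to a factor independent of depth and width.

## 1 Introduction

A model used for exploration, or for deciding when to consult an expert, should be able to report uncertainty in the gaps between its observations. Bayesian neural networks (BNNs) are usually fitted within a simple *approximating family*, such as fully factorised (mean-field) Gaussians [10; 3] or Monte Carlo (MC) dropout [9]. If no member of the family has this *in-between uncertainty* [8], no inference algorithm can produce it.

Foong, Burt, Li and Turner [6] proved such obstructions for ReLU networks with one hidden layer. Under a mean-field Gaussian, the variance on part of certain line segments is at most the sum of the variances at the endpoints. Under dropout, the variance at the origin is at most the largest variance at points surrounding it. Their later paper [7] shows that the dropout variance is convex if inputs are not dropped.

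Results for deeper networks point the other way. With two hidden layers, mean-field Gaussians can approximate any continuous mean and variance functions on a compact set, as can dropout when inputs are retained [6; 7]. Further approximation results appear in [5; 13], and [14] studies the size at which dropout networks approximate deterministic targets. There is one obstruction at arbitrary depth in [7], but it concerns fitting different labels confidently when inputs are dropped. To our knowledge, no published inequality bounds the variance between the data by the variance at the data for deep networks in either family.

In this work we prove such inequalities for every depth and every point in the convex hull of the data. We then construct networks showing how little room remains for improving them.

## 2 Theoretical Results

Consider a network with $L\ge1$ hidden layers of widths $I_1,\dots,I_L$:
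$$
\mathbf a_1=\mathbf W_0\mathbf x+\mathbf b_0,\qquad \mathbf a_{l+1}=\mathbf W_l\,\phi(\mathbf a_l)+\mathbf b_l\quad(1\le l\le L),\qquad f(\mathbf x)=a_{L+1}\in\mathbb R .
$$
Here $\mathbf x\in\mathbb R^D$ and $\phi(a)=\max(0,a)$. With several outputs, the upper bounds apply to each one. Write $V(\mathbf x)=\mathrm{Var}[f(\mathbf x)]$. In theorems 1 and 2, $\mathbf r=\sum_n\lambda_n\mathbf x_n$ is any finite convex combination of inputs. Appendix A weakens the assumptions of both theorems.

**Theorem 1** (Mean-field Gaussian). *Suppose the weights and biases are independent Gaussians with positive variances. Let $S^2=\sum_w\mu_w^2/\sigma_w^2$, where $w\sim\mathcal N(\mu_w,\sigma_w^2)$ ranges over the entries of $\mathbf W_1,\dots,\mathbf W_L$. Then*
$$
V(\mathbf r)\le \min\left\{e^{S^2},\ (3+3S)^{L+1}e^{S^2/2}\right\}\sum_n\lambda_nV(\mathbf x_n).
$$

The quantity $|\mu_w|/\sigma_w$ is the signal-to-noise ratio commonly used for pruning [10; 3]. Neither the input weights nor the biases enter the bound.

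**Theorem 2** (MC dropout). *Suppose the weights and biases are deterministic, and every hidden unit is dropped independently with probability $p\in(0,1)$. The inputs may be retained or dropped in the same way. Let $f(\mathbf x;\mathbf z)$ be the output under the mask $\mathbf z$.*

*i. The function $\max_{\mathbf z}f(\mathbf x;\mathbf z)$ is convex in $\mathbf x$, and $\min_{\mathbf z}f(\mathbf x;\mathbf z)$ is concave.*

*ii. With $N=\sum_{l=1}^{L-1}(I_l-1)$,*
$$
V(\mathbf r)\le I_L\,p^{-N-2}\sum_n\lambda_nV(\mathbf x_n).
$$

Part i says that the *range* of the predictive distribution is exactly convex at any depth. Shape constraints on deep networks are usually obtained by requiring non-negative weights, as in input convex networks [2] and in the supermodularity argument of Helmbold and Long for dropout [12]. Here the signs are unrestricted.

Both theorems rest on one observation. By Jensen's inequality, a ReLU's average output is at least its output at the average input. The excess can be cancelled by occasionally switching the unit off, and factorised noise already does this with some probability. Repeating the cancellation in each layer expresses a prediction at $\mathbf r$ as an average of predictions at the data. The constants measure how far the noise must be reweighted to achieve this.

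**Theorem 3** (Constructions). *Let $L\ge2$, let $\mathcal X\subset\mathbb R^D$ be finite and non-empty, and let $\mathbf r\notin\mathcal X$. There is a number $M\ge2$, depending only on $\mathcal X$ and $\mathbf r$, for which the following hold. If $\mathcal X$ consists of two points with midpoint $\mathbf r$, we can take $M=2$.*

*i. For any widths with $I_1\ge2$ and any $S\ge1$, some mean-field Gaussian with this value of $S$ has $V(\mathbf r)>0$ and*
$$
V(\mathbf r)\ge\frac{S\,e^{S^2/2}}{700M^2}\,\max_{\mathbf x\in\mathcal X}V(\mathbf x).
$$

*ii. For any widths with $I_L\ge3$ and any $p\in(0,1)$, some dropout network with inputs retained has $V(\mathbf r)>0$ and*
$$
V(\mathbf r)\ge\frac{(1-p)\,I_L\,p^{-N}}{30M^2}\,\max_{\mathbf x\in\mathcal X}V(\mathbf x).
$$

When $\mathbf r\notin\mathcal X$ lies in the convex hull of $\mathcal X$, call $V(\mathbf r)/\max_{\mathcal X}V$ the *in-between ratio*. Under the conditions of theorem 3, the largest ratio available to dropout is
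$$
\Theta\left(I_L\,p^{-N}\right),
$$
with constants depending only on $p$ and $M$. The last hidden layer contributes linearly, and the other hidden layers contribute exponentially. For mean-field Gaussians at fixed depth $L\ge2$, the largest ratio is
$$
\exp\left(S^2/2+O(\log S)\right)\qquad\text{as }S\to\infty .
$$
Appendix D also treats dropped inputs, and finds the exact Gaussian constant for two hidden layers with zero-mean output weights.

## 3 Illustrative Examples

Suppose first that a dropout network as in theorem 2 has zero variance at each training input. Its range is convex and non-negative, so its variance is zero on the whole convex hull. No finite network can therefore realise exactly a variance function that vanishes at two points and is positive between them, although [7] shows that such functions can be approximated.

Approximation leaves a trace at the data. A standard deviation is at most half the range, and the range at $\mathbf r$ is at most the range at some $\mathbf x_n$. Hence some mask moves the prediction at $\mathbf x_n$ at least $\sqrt{V(\mathbf r)}$ from its mean. An in-between ratio of $R$ thus requires an outlier of at least $\sqrt R$ standard deviations at a training input, regardless of network size.

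Depth can make these outliers very rare. Take $p=0.1$, training inputs $0$ and $2$, and widths $(2,\dots,2,3)$, so that $N=L-1$. By theorems 2 and 3, the best ratio at the midpoint is within constant factors of $10^{L-1}$. In the construction, one unit per layer carries a signal, and the other erases it if it is too large. A signal from the input $2$ survives only if every erasing unit is dropped.

For mean-field Gaussians, a ratio of $10^4$ at a midpoint requires $S>3$ in every architecture, and $S=6$ suffices with two hidden layers. If all weights beyond the input layer have zero mean, then $S=0$ and the variance is convex at every depth. This holds for arbitrary weight variances, biases and input weights.

## 4 Discussion

The universality construction in [6, appendix F] sends many weight variances to zero, and its authors raise the possibility of less degenerate alternatives. Theorem 1 shows that an in-between ratio of $R$ always requires $S^2\ge\log R$. At fixed depth $L\ge2$, the least sufficient value is $S^2=(2+o(1))\log R$. For dropout, theorem 2 gives the corresponding lower bound on network size.

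The variance bounds are weak for large dropout networks and for Gaussians with many precise weights. Theorem 3 shows that this is unavoidable for bounds expressed in these quantities. It supports the view in [7] that the failures observed in deep networks involve the training objective, about which our theorems say nothing.

One gap remains. If the depth may grow with $S$, we only locate the optimal Gaussian exponent between $S^2/2$ and $S^2$, to leading order.

## A General Statement of Theorems

Inequalities between vectors are coordinatewise, and $\|Y\|_2=\mathbb E[Y^2]^{1/2}$ for a scalar random variable. Call a parameter distribution *unit-factorised* if:

1. All parameters have finite second moments.
2. The pairs $(\mathbf W_l,\mathbf b_l)$, $0\le l\le L$, are independent.
3. For each $l\ge1$, the columns of $\mathbf W_l$ and the vector $\mathbf b_l$ are mutually independent.

The joint law of $(\mathbf W_0,\mathbf b_0)$ is otherwise arbitrary. Mean-field Gaussians are unit-factorised. So is dropout, once the masks are absorbed into the columns of the weight matrices.

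For a square-integrable random vector $\mathbf Y$, define the cost of reweighting it to have mean zero:
$$
K(\mathbf Y)=\inf\left\{\mathbb E[\rho^2]:\ \rho\ge0,\ \mathbb E[\rho]=1,\ \mathbb E[\rho\mathbf Y]=\mathbf 0\right\}.
$$
The infimum is over square-integrable random variables $\rho$, and is infinite if none qualifies. Let $K_l=\sup_{\mathbf h\ge\mathbf 0}K(\mathbf W_l\mathbf h)$. Let $\mu_i$ and $\sigma_i^2$ be the means and variances of the output weights, and put $S_L^2=\sum_i\mu_i^2/\sigma_i^2$, with $0/0=0$.

**Theorem 4** (General form of theorem 1). *Let $\phi$ be non-negative, convex and Lipschitz, and let the parameters be unit-factorised. Suppose*
$$
\kappa:=(1+S_L^2)\prod_{l=1}^{L-1}K_l<\infty .
$$
*Then there is a convex function $g:\mathbb R^D\to[0,\infty)$ with $g^2\le V\le\kappa g^2$ everywhere. In particular, $V(\mathbf r)\le\kappa\sum_n\lambda_nV(\mathbf x_n)$.*

Theorem 2 also holds for any non-negative convex activation. For part i, each preactivation may be any affine function of the masked inputs and of all earlier masked units. That part therefore allows skip connections and shared weights, provided every nonlinear unit has its own mask variable.

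## B Proof of Theorems

As in [6], we begin with the law of total variance. Define
$$
G_L(\mathbf a)=\Big(\mathrm{Var}[b_L]+\sum_i\sigma_i^2\phi(a_i)^2\Big)^{1/2},\qquad G(\mathbf x)=\|G_L(\mathbf a_L(\mathbf x))\|_2 .
$$
The function $G_L$ is the Euclidean norm of a vector of non-negative convex functions, so $G_L$ and $G_L^2$ are convex. The convexity of $G_L^2$ is the observation behind [6, lemma 1], which originates in [8].

Conditioning on $\mathbf a_L$ gives
$$
V(\mathbf x)=G(\mathbf x)^2+\mathrm{Var}\Big[\sum_i\mu_i\phi(a_{L,i}(\mathbf x))\Big].
$$
We bound the last variance by its second moment and apply Cauchy–Schwarz to the sum, obtaining
$$
G(\mathbf x)^2\le V(\mathbf x)\le(1+S_L^2)\,G(\mathbf x)^2. \tag{1}
$$
It remains to carry convexity through the earlier layers. Lemmas 1 and 2 do this for Gaussians, and lemma 3 does it for dropout. The lemmas are proved in appendix C.

### B.1 Preliminary Lemmas

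**Lemma 1.** *Let $\phi$ be non-negative and convex. Let $g$ be non-negative and convex with at most linear growth. Suppose the columns of $\mathbf W$ and the vector $\mathbf b$ are mutually independent and square-integrable, and that $K_*=\sup_{\mathbf h\ge\mathbf 0}K(\mathbf W\mathbf h)$ is finite. Then there is a non-negative convex function $\tilde g$ such that, for all $\mathbf a$,*
$$
\tilde g(\mathbf a)\le\|g(\mathbf W\phi(\mathbf a)+\mathbf b)\|_2\le\sqrt{K_*}\,\tilde g(\mathbf a).
$$

For $s\ge0$ and $Z\sim\mathcal N(0,1)$, define
$$
J_s(t)=\mathbb E\left[\max\{0,\,1+t(Z-s)\}^2\right],\qquad \chi(s)=\frac1{\min_{t\ge0}J_s(t)} .
$$

**Lemma 2.** *Let $\mathbf Y$ be a linear function of $\boldsymbol\xi\sim\mathcal N(\mathbf m,\mathbf I)$, and let $s=\|\mathbf m\|$. Then*
$$
K(\mathbf Y)\le\chi(s)\le\min\left\{e^{s^2},\ \sqrt{2\pi}\,(1+s)\,e^{s^2/2}\right\}.
$$
*For $s>0$, the minimum defining $\chi(s)$ is attained at some $t_s>0$.*

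For dropout, write $\mathbf z=(\mathbf z_0,\dots,\mathbf z_L)$, where an entry equal to one means that the unit is kept. If inputs are retained, $\mathbf z_0$ consists of ones. The symbol $\odot$ denotes the entrywise product.

**Lemma 3.** *Let $\mathbf X$ equal $\mathbf x_n$ with probability $\lambda_n$. For each mask $\mathbf z$ there are numbers $\pi_{l,i}\in[0,1]$, for $1\le l\le L$, with the following properties. Each $\pi_{l,i}$ depends on $\mathbf z$ only through $\mathbf z_0,\dots,\mathbf z_{l-1}$. If $\zeta_{l,i}\sim\mathrm{Bernoulli}(\pi_{l,i})$ are independent of each other and of $\mathbf X$, and $\boldsymbol\zeta_0$ consists of ones, then*
$$
\mathbb E_{\mathbf X,\boldsymbol\zeta}\left[\mathbf a_l(\mathbf X;\mathbf z\odot\boldsymbol\zeta)\right]=\mathbf a_l(\mathbf r;\mathbf z)\qquad\text{for }1\le l\le L+1. \tag{2}
$$

### B.2 Proof of Theorems 1 and 4

*Proof of theorem 4.* For $l=L-1,\dots,1$, define
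$$
G_l(\mathbf a)=\|G_{l+1}(\mathbf W_l\phi(\mathbf a)+\mathbf b_l)\|_2 .
$$
Each $G_l$ has at most linear growth. Since the layers are independent, $G(\mathbf x)=\|G_1(\mathbf W_0\mathbf x+\mathbf b_0)\|_2$.

We construct non-negative convex functions $g_l$ satisfying
$$
g_l\le G_l\le\Big(\prod_{j=l}^{L-1}K_j\Big)^{1/2}g_l. \tag{3}
$$
Start with $g_L=G_L$. Given $g_{l+1}$, put $F(\mathbf a)=\|g_{l+1}(\mathbf W_l\phi(\mathbf a)+\mathbf b_l)\|_2$. Equation (3) at layer $l+1$ gives
$$
F\le G_l\le\Big(\prod_{j=l+1}^{L-1}K_j\Big)^{1/2}F .
$$
Lemma 1 supplies a convex $g_l\ge0$ with $g_l\le F\le\sqrt{K_l}\,g_l$. This proves (3) at layer $l$.

Now set $g(\mathbf x)=\|g_1(\mathbf W_0\mathbf x+\mathbf b_0)\|_2$, which is convex by Minkowski's inequality. Equations (1) and (3) give $g^2\le V\le\kappa g^2$. Since $g^2$ is also convex,
$$
V(\mathbf r)\le\kappa g(\mathbf r)^2\le\kappa\sum_n\lambda_ng(\mathbf x_n)^2\le\kappa\sum_n\lambda_nV(\mathbf x_n).\qquad\square
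$$

*Proof of theorem 1.* Let $S_l^2$ be the contribution of $\mathbf W_l$ to $S^2$. The rescaled entries $w/\sigma_w$ of $\mathbf W_l$ form a Gaussian vector with identity covariance and a mean of norm $S_l$. For every $\mathbf h$, the vector $\mathbf W_l\mathbf h$ is a linear function of these entries. Lemma 2 gives $K_l\le\chi(S_l)$, so theorem 4 yields
$$
V(\mathbf r)\le(1+S_L^2)\prod_{l=1}^{L-1}\chi(S_l)\ \sum_n\lambda_nV(\mathbf x_n). \tag{4}
$$
The first bound follows from $1+S_L^2\le e^{S_L^2}$ and $\chi(S_l)\le e^{S_l^2}$. The second follows from $1+S_L^2\le(3+3S)^2$ and $\chi(S_l)\le(3+3S)e^{S_l^2/2}$. $\square$

### B.3 Proof of Theorem 2

*Proof of part i.* Equation (2) at $l=L+1$ gives, for every mask $\mathbf z$,
$$
f(\mathbf r;\mathbf z)=\mathbb E[f(\mathbf X;\mathbf z\odot\boldsymbol\zeta)]\le\sum_n\lambda_n\max_{\mathbf z'}f(\mathbf x_n;\mathbf z').
$$
Maximising over $\mathbf z$ proves convexity. Applying this to $-f$ proves the statement about the minimum. $\square$

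*Proof of part ii.* Draw $\mathbf z$ from the dropout distribution. Given $\mathbf z$, draw $\boldsymbol\zeta$ as in lemma 3, and put $\mathbf z'=\mathbf z\odot\boldsymbol\zeta$. The input $\mathbf X$ is independent of $\mathbf z'$. Equation (2) and Jensen's inequality give
$$
G(\mathbf r)^2\le\sum_n\lambda_n\,\mathbb E\left[G_L(\mathbf a_L(\mathbf x_n;\mathbf z'))^2\right]. \tag{5}
$$

We now compare the laws of $\mathbf z'$ and $\mathbf z$, conditioning throughout on their common input mask. Given $(\mathbf z_j,\boldsymbol\zeta_j)_{j<l}$, the entries of $\mathbf z'_l$ are independent, and entry $i$ equals one with probability $(1-p)\pi_{l,i}$. So for a pattern $\mathbf y_l\in\{0,1\}^{I_l}$ with $|\mathbf y_l|$ ones,
$$
\Pr\left[\mathbf z'_l=\mathbf y_l\mid(\mathbf z_j,\boldsymbol\zeta_j)_{j<l}\right]\le(1-p)^{|\mathbf y_l|}=p^{-(I_l-|\mathbf y_l|)}\Pr[\mathbf z_l=\mathbf y_l]. \tag{6}
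$$
The factor on the right is at most $p^{-(I_l-1)}$ unless the whole layer is dropped, in which case it is $p^{-I_l}$.

Partition the patterns $(\mathbf y_1,\dots,\mathbf y_{L-1})$ into cells as follows. A pattern with no wholly dropped layer forms a cell by itself. If $j$ is the last wholly dropped layer of a pattern, its cell consists of all patterns that agree with it in layers $j,\dots,L-1$. For each input, $\mathbf a_L$ is constant on every cell, because dropping layer $j$ forces $\mathbf a_{j+1}=\mathbf b_j$.

Each cell is specified by the patterns in a set of layers, at most one of which is wholly dropped. Multiplying (6) over these layers shows that the cell is at most $p^{-N-1}$ times as likely under $\mathbf z'$ as under $\mathbf z$. Since $G_L^2\ge0$, equation (5) gives
$$
G(\mathbf r)^2\le p^{-N-1}\sum_n\lambda_nG(\mathbf x_n)^2 .
$$

Finally, each non-zero output weight has $\mu_i^2/\sigma_i^2=(1-p)/p$. Thus $1+S_L^2\le1+I_L(1-p)/p\le I_L/p$, and the result follows from (1). $\square$

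## C Proof of Lemmas

### C.1 Proof of Lemma 1

Let $H(\mathbf h)=\|g(\mathbf W\mathbf h+\mathbf b)\|_2$. This function is finite, and it is convex by Minkowski's inequality. We first show that it is increasing up to a constant:
$$
H(\mathbf h)\le\sqrt{K_*}\,H(\mathbf h')\qquad\text{whenever }\mathbf 0\le\mathbf h\le\mathbf h'. \tag{7}
$$
By convexity, it suffices to consider the vertices $\mathbf h$ of the box $[\mathbf 0,\mathbf h']$. For a vertex, $\mathbf h$ and $\mathbf h'-\mathbf h\ge\mathbf 0$ have disjoint supports. Hence $\mathbf U=\mathbf W\mathbf h+\mathbf b$ and $\mathbf Y=\mathbf W(\mathbf h'-\mathbf h)$ are independent.

Let $\rho$ be admissible in the definition of $K(\mathbf Y)$. For every fixed $\mathbf u$, Jensen's inequality and Cauchy–Schwarz give
$$
g(\mathbf u)=g\big(\mathbb E[\rho\,(\mathbf u+\mathbf Y)]\big)\le\mathbb E[\rho\,g(\mathbf u+\mathbf Y)]\le\|\rho\|_2\,\|g(\mathbf u+\mathbf Y)\|_2 .
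$$
Taking the infimum over $\rho$ yields $g(\mathbf u)^2\le K_*\,\mathbb E[g(\mathbf u+\mathbf Y)^2]$. Integrating over the law of $\mathbf U$ and using independence proves (7).

Now define
$$
\tilde g(\mathbf a)=\inf\{H(\mathbf h'):\mathbf h'\ge\phi(\mathbf a)\}.
$$
The choice $\mathbf h'=\phi(\mathbf a)$ gives $\tilde g(\mathbf a)\le H(\phi(\mathbf a))$. Since $\phi\ge0$, equation (7) gives $H(\phi(\mathbf a))\le\sqrt{K_*}\,\tilde g(\mathbf a)$.

Convexity of $\tilde g$ is an instance of partial minimisation [4]. If $\mathbf h\ge\phi(\mathbf a)$, $\mathbf h'\ge\phi(\mathbf a')$ and $\lambda\in[0,1]$, then $\lambda\mathbf h+(1-\lambda)\mathbf h'\ge\phi(\lambda\mathbf a+(1-\lambda)\mathbf a')$. Therefore
$$
\tilde g(\lambda\mathbf a+(1-\lambda)\mathbf a')\le\lambda H(\mathbf h)+(1-\lambda)H(\mathbf h'),
$$
and we take the infimum over $\mathbf h$ and $\mathbf h'$. $\square$

### C.2 Proof of Lemma 2

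The truncated affine reweighting used below goes back to the minimum second moment problem of Hansen and Jagannathan [11].

If $s=0$, Jensen's inequality gives $\chi(0)=1$, and $\rho=1$ is admissible. Suppose $s>0$. The function $J_s$ is continuously differentiable, has $J_s'(0)=-2s<0$, and tends to infinity as $t\to\infty$. It therefore has a minimiser $t_s>0$.

Realise the standard Gaussian as $Z=-\mathbf m^{\mathsf T}(\boldsymbol\xi-\mathbf m)/s$, and let $Q=\max\{0,1+t_s(Z-s)\}$. The condition $J_s'(t_s)=0$ says that $\mathbb E[Q(Z-s)]=0$. Hence
$$
1/\chi(s)=\mathbb E[Q^2]=\mathbb E\big[Q\,(1+t_s(Z-s))\big]=\mathbb E[Q].
$$
It follows that $\rho=Q/\mathbb E[Q]$ satisfies $\mathbb E[\rho]=1$, $\mathbb E[\rho Z]=s$ and $\mathbb E[\rho^2]=\chi(s)$.

We can write $\boldsymbol\xi=(1-Z/s)\mathbf m+\boldsymbol\xi_\perp$, where $\boldsymbol\xi_\perp$ has mean zero and is independent of $Z$. Thus $\mathbb E[\rho\boldsymbol\xi]=\mathbf 0$, and so $\mathbb E[\rho\mathbf Y]=\mathbf 0$. This proves $K(\mathbf Y)\le\chi(s)$.

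For the first bound on $\chi$, let $\rho_0=e^{sZ-s^2/2}$. It satisfies $\mathbb E[\rho_0]=1$, $\mathbb E[\rho_0Z]=s$ and $\mathbb E[\rho_0^2]=e^{s^2}$. By Cauchy–Schwarz,
$$
1=\mathbb E\big[\rho_0(1+t_s(Z-s))\big]\le\mathbb E[\rho_0Q]\le e^{s^2/2}\chi(s)^{-1/2}.
$$

For the second bound, note that $Q\ge1$ when $Z>s$. The Gaussian tail bound [1, 7.1.13] then gives
$$
\frac1{\chi(s)}\ge\Pr[Z>s]\ge\frac{2}{s+\sqrt{s^2+4}}\cdot\frac{e^{-s^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-s^2/2}}{\sqrt{2\pi}\,(1+s)}.\qquad\square
$$

### C.3 Proof of Lemma 3

We use induction on $l$. Equation (2) holds for $l=1$ because $\mathbf a_1$ is affine in the input.

Suppose the probabilities in layers before $l$ have been chosen, and that (2) holds at $l\le L$. By Jensen's inequality,
$$
0\le\phi(a_{l,i}(\mathbf r;\mathbf z))\le\mathbb E\left[\phi(a_{l,i}(\mathbf X;\mathbf z\odot\boldsymbol\zeta))\right].
$$
Define
$$
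\pi_{l,i}=\frac{\phi(a_{l,i}(\mathbf r;\mathbf z))}{\mathbb E\left[\phi(a_{l,i}(\mathbf X;\mathbf z\odot\boldsymbol\zeta))\right]}\in[0,1],
$$
with $\pi_{l,i}=1$ if both terms vanish. This involves $\mathbf z$ only through $\mathbf z_0,\dots,\mathbf z_{l-1}$.

The preactivation $a_{l,i}(\mathbf X;\mathbf z\odot\boldsymbol\zeta)$ is a function of $\mathbf X$ and of earlier layers of $\boldsymbol\zeta$, so it is independent of $\zeta_{l,i}$. Consequently,
$$
\mathbb E\left[z_{l,i}\,\zeta_{l,i}\,\phi(a_{l,i}(\mathbf X;\mathbf z\odot\boldsymbol\zeta))\right]=z_{l,i}\,\phi(a_{l,i}(\mathbf r;\mathbf z)).
$$
Every masked unit up to layer $l$ now has an expectation equal to its value at $(\mathbf r;\mathbf z)$. Since $\mathbf a_{l+1}$ is affine in these units, (2) holds at $l+1$. $\square$

## D Tightness of Bounds

Since $\mathcal X$ is finite and excludes $\mathbf r$, some vector $\boldsymbol\theta$ is orthogonal to none of the differences $\mathbf x-\mathbf r$, $\mathbf x\in\mathcal X$. Scale it so that $\min_{\mathcal X}|\boldsymbol\theta^{\mathsf T}(\mathbf x-\mathbf r)|=1$. Put $t(\mathbf x)=1+\boldsymbol\theta^{\mathsf T}(\mathbf x-\mathbf r)$ and $M=\max\{2,\max_{\mathcal X}t\}$. Then
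$$
t(\mathbf r)=1,\qquad t(\mathbf x)\in(-\infty,0]\cup[2,M]\quad\text{for }\mathbf x\in\mathcal X .
$$
For two points with midpoint $\mathbf r$, this gives $M=2$. In the constructions below, all unspecified parameters are zero.

### D.1 Mean-field Gaussian

As in [6, appendix F], a zero-mean output weight converts the size of a hidden unit into predictive variance.

*Proof of theorem 3, part i.* Initially we allow parameters with zero variance. Let two units in the first hidden layer compute $\phi(t)$ and $\phi(t-1)$, where $t=t(\mathbf x)$. Give one unit in the second hidden layer the preactivation
$$
a=A\,\phi(t)+B\,\phi(t-1),\qquad A\sim\mathcal N(0,S^{-2}),\quad B\sim\mathcal N(-S,1).
$$
Pass $\phi(a)$ through any remaining hidden layers along a chain of single units with $\mathcal N(0,2)$ weights. Each step preserves the second moment, since $\mathbb E[\phi(C)^2]=1$ for $C\sim\mathcal N(0,2)$. Use an $\mathcal N(0,1)$ output weight. Then $V(\mathbf x)=\mathbb E[\phi(a)^2]$. Beyond the input layer only $B$ has a non-zero mean, so the total signal-to-noise ratio is $S$.

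At $\mathbf r$ we have $a=A$, so $V(\mathbf r)=1/(2S^2)$. If $t\le0$, then $V(\mathbf x)=0$.

If $2\le t\le M$, then $a$ has the law of $\tau(Z-s)$, where $\tau^2=t^2/S^2+(t-1)^2$ and $s=S(t-1)/\tau$. Using $t\le2(t-1)$ and $S\ge1$,
$$
\tau^2\le(t-1)^2(1+4/S^2)\le5M^2,\qquad s^2\ge\frac{S^2}{1+4/S^2}\ge\max\{S^2-4,\ S^2/5\}.
$$
Moreover,
$$
\mathbb E[\phi(Z-s)^2]\le\frac{e^{-s^2/2}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-sy}\,dy=\frac{2e^{-s^2/2}}{\sqrt{2\pi}\,s^3}.
$$
Combining these estimates,
$$
V(\mathbf x)\le\frac{10\cdot5^{3/2}e^2}{\sqrt{2\pi}}\,M^2S^{-3}e^{-S^2/2}\le330\,M^2S^{-3}e^{-S^2/2}.
$$
The claimed inequality thus holds with $660$ in place of $700$, and holds strictly with $700$.

Finally, give every deterministic parameter variance $\epsilon^2$ without changing its mean. This leaves $S$ unchanged. At any fixed input, the output is continuous in the parameters and has polynomial growth, so $V$ is continuous at $\epsilon=0$ by dominated convergence. The finitely many strict inequalities persist for small $\epsilon>0$. $\square$

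The constant in (4) is exact in the first case beyond one hidden layer.

**Proposition 1.** *Fix $S>0$. Consider mean-field Gaussian ReLU networks with two hidden layers, zero-mean output weights and total signal-to-noise ratio $S$. The supremum of $V(\mathbf r)/\sum_n\lambda_nV(\mathbf x_n)$, over these networks and all finite convex combinations, is $\chi(S)$.*

*Proof.* Equation (4) gives the upper bound. For the lower bound, it suffices to use one input coordinate. Take $x_1=1$ and $x_2=-(1-\delta)/\delta$ with weights $1-\delta$ and $\delta$, so that $r=0$. Let
$$
f(x)=C\,\phi\big(1+B\,\phi(x)\big),\qquad B\sim\mathcal N(-St_S,\,t_S^2),\quad C\sim\mathcal N(0,1),
$$
with $t_S$ as in lemma 2. Then $V(0)=V(x_2)=1$ and $V(x_1)=J_S(t_S)=1/\chi(S)$. The ratio is $\big(\delta+(1-\delta)/\chi(S)\big)^{-1}$, which tends to $\chi(S)$ as $\delta\to0$. For each $\delta$, the preceding continuity argument makes all variances positive with arbitrarily small loss. $\square$

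### D.2 MC Dropout

In the last hidden layer we average copies of units to reduce dropout noise, as in [7; 13]. The earlier layers supply the exponential factor.

*Proof of theorem 3, part ii.* Set $t_1=t(\mathbf x)$. In each layer $l<L$, give the first unit preactivation $t_l$, and give the other $I_l-1$ units preactivation $t_l-1$. Define
$$
t_{l+1}=z_{l,1}\,\phi(t_l)-2\sum_{i=2}^{I_l}z_{l,i}\,\phi(t_l-1).
$$
This is a linear function of the masked units, so the next layer can compute it. There are three cases:

1. If $t_l\le0$, then $t_{l+1}=0$.
2. If $t_l=1$, then $t_{l+1}=z_{l,1}$.
3. If $t_l\ge2$, then $t_{l+1}=t_l$ when the first unit is kept and all others are dropped. Otherwise $t_{l+1}\le0$, because $t_l-2(t_l-1)\le0$.

Let $u=(1-p)^{L-1}$. At $\mathbf r$, the variable $t_L$ is $\mathrm{Bernoulli}(u)$. At a datapoint with $t(\mathbf x)\ge2$, it equals $t(\mathbf x)$ with probability $up^N$ and is non-positive otherwise. At a datapoint with $t(\mathbf x)\le0$, it is zero.

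Let $k=\lfloor I_L/3\rfloor\ge I_L/5$. In layer $L$, use $k$ units for each of the preactivations $t_L$, $t_L-1$ and $t_L-2$. Give them output weights $1$, $-2$ and $1$ respectively, each divided by $k(1-p)$. Then
$$
\mathbb E[f\mid t_L]=\phi(t_L)-2\phi(t_L-1)+\phi(t_L-2),
$$
$$
\mathrm{Var}[f\mid t_L]=\frac{p}{k(1-p)}\left(\phi(t_L)^2+4\phi(t_L-1)^2+\phi(t_L-2)^2\right).
$$
The conditional mean equals one at $t_L=1$ and vanishes outside $(0,2)$. In particular, it is always zero at the data. The law of total variance therefore gives
$$
V(\mathbf r)\ge u(1-u)\ge up,\qquad V(\mathbf x)\le up^N\,\frac{6M^2p}{k(1-p)}\quad\text{for }\mathbf x\in\mathcal X, \tag{8}
$$
where $1-u\ge p$ because $L\ge2$. Combining these bounds with $k\ge I_L/5$ proves the claim. $\square$

**Dropped inputs.** Suppose inputs are dropped too, and let $\mathcal X'=\{\mathbf y\odot\mathbf x:\mathbf x\in\mathcal X,\ \mathbf y\in\{0,1\}^D\}$.

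If $\mathbf r\notin\mathcal X'$, apply the construction to $\mathcal X'$. The conditional mean at each datapoint is zero for every input mask, so the upper bound in (8) is unchanged. Conditioning on all inputs being kept gives $V(\mathbf r)\ge(1-p)^Dup$. Part ii of theorem 3 therefore holds with an extra factor $(1-p)^D$, and with $M$ computed from $\mathcal X'$.

The condition $\mathbf r\notin\mathcal X'$ cannot be removed. Suppose $\mathbf r=\mathbf y\odot\mathbf x$. With probability at least $p^D$, all coordinates where $\mathbf y$ vanishes are dropped. Conditionally on this event, $f(\mathbf x)$ has the law of $f(\mathbf r)$. Hence $V(\mathbf r)\le p^{-D}V(\mathbf x)$ in every architecture. This case includes the origin, which is the point treated in [6, theorem 2].
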